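# A Short Proof of the Error Bound for the Practical Modified Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Sun, Liu and Chen stated that their modified Nyström method, which samples $O(k/\epsilon+k\log k)$ columns of a symmetric matrix, comes within a factor $1+\epsilon$ of the best rank-$k$ Frobenius error. We give a short proof that quotes only standard subspace embedding facts. One deterministic inequality replaces the second round of adaptive sampling, and one Gaussian moment replaces the Johnson–Lindenstrauss lemma. The last step of the published algorithm needs a correction: negative eigenvalues must be removed in an orthonormal basis, and only for positive semi-definite input. We show that without this correction the bound fails, even for an RBF kernel matrix. With it, the bound holds at the stated sample sizes and asymptotic cost.

**Keywords:** Nyström method; adaptive sampling; low-rank approximation; matrix sketching

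**MSC:** 65F55; 68W20

## 1. Introduction

The modified Nyström method approximates a symmetric matrix $A\in\mathbb R^{n\times n}$ by $CUC^T$, where $C$ consists of a few columns of $A$. The aim is the bound
$$\|A-CUC^T\|_F\le(1+\epsilon)\|A-A_k\|_F,$$
where $A_k$ is a best rank-$k$ approximation. With the optimal $U$, Wang and Zhang [2] achieved this using $O(k/\epsilon^2)$ columns. Wang, Luo and Zhang [3] reduced the number to $O(k/\epsilon)$, building on Boutsidis and Woodruff [4]. Theorem 1 of Zhang, Sun, Liu and Chen [1] asserts the bound for a faster algorithm that sketches each expensive step.

The proof in [1] follows the route of [3,4]. One round of adaptive sampling gives a one-sided approximation. A good rank-$k$ subspace is then extracted from the sampled columns, and a second round treats the other side relative to that subspace. The argument rests on ten quoted statements in the appendices of [1], together with a quoted theorem on two-sided sketched regression (see [5]).

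A different route is due to Clarkson and Woodruff [6]; see also [7, Section 2.1]. They compare $A$ with $PA_kP$, where the projector $P$ satisfies the spectral-norm condition $\|(I-P)A\|_2^2\le(\epsilon/k)\|A-A_k\|_F^2$. We borrow their comparison matrix, but show that it suffices to control $\|(I-P)A_k\|_F$. This takes only a variance calculation, essentially the one of Deshpande, Rademacher, Vempala and Wang [8].

Our contributions are the following.

- We prove the bound from four short lemmas, each proved in full. The proof needs no second adaptive round, no rank-$k$ subspace extracted from $C$, and no spectral-norm estimate of the residual. It quotes no theorem on randomized SVD, column selection, adaptive sampling or sketched regression.
- The proof also shows that the algorithm can be trimmed. One of its two adaptive samples can be dropped, and three Gaussian vectors can replace its $9\log n$.
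- We show that the theorem is false as literally printed, because of the final eigenvalue-clipping step. We therefore prove it with that step corrected and all sampling steps unchanged.

Three other ideas come from earlier work. Camaño, Epperly, Meyer and Tropp [9] showed that isotropy and injectivity suffice for constant-factor guarantees, and Lemma 1 follows their approach. The Gaussian factor $g/(g-2)$ in Lemma 2 also appears in the analysis of sketched pivoting by Divan and Gilles [10, Lemma 5.1]. Clipping in an orthonormal basis is the procedure of Tropp, Yurtsever, Udell and Cevher [11].

Section 2 fixes notation, and Section 3 proves the lemmas. Section 4 states the algorithm and the theorem. Section 5 gives the counterexample, which the proof does not use, and Section 6 concludes. Appendix A states the quoted facts, and Appendix B combines the lemmas.

## 2. Notation and Preliminaries

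From now on, $\|\cdot\|$ is the Frobenius or Euclidean norm, $\|\cdot\|_2$ is the spectral norm, and $\dagger$ denotes the pseudoinverse. A *projector* is always orthogonal. For symmetric $M$, the matrix $M_+$ is obtained by replacing its negative eigenvalues by zero. SPSD means symmetric positive semi-definite.

Write $A=\sum_i\lambda_iu_iu_i^T$ with orthonormal $u_i$ and $|\lambda_1|\ge\dots\ge|\lambda_n|$. Put
$$V=[u_1,\dots,u_k],\qquad A_k=AVV^T,\qquad \tau=\|A-A_k\|.$$

The "high probability" of [1] is a constant, such as the $0.9$ in its Lemma 2. We fix an arbitrary failure probability $\delta\in(0,1)$ and set $\gamma=\delta/16$. The notation $x\lesssim y$ means $x\le Ky$ with $K$ depending only on $\delta$. All sample and sketch sizes carry sufficiently large constants depending only on $\delta$. This includes the two embedding sizes printed with explicit constants in [1, Algorithm 2]. In these sizes, $\log r$ is read as $\log 2r$.

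**Definition 1** (Sampling). *A sampling matrix $S\in\mathbb R^{s\times n}$ for a distribution $p$ has independent rows, each equal to $e_i^T/\sqrt{sp_i}$ with probability $p_i$. Let $Q\in\mathbb R^{n\times r}$ have orthonormal columns, and let $q_i$ be its rows. We call $S$ a leverage sampling matrix for $\operatorname{range}(Q)$ if each $p_i$ is within a factor $2$ of $\|q_i\|^2/r$.*

Any other constant could replace $2$. If all sampling weights in some step vanish, any distribution may be used.

**Definition 2** (Injection, after [9]). *A random matrix $S$ is an injection for a fixed subspace $L$ if $\mathbb E\,S^TS\preceq I$ and, with probability at least $1-\gamma$, we have $\|Sx\|\ge\|x\|/2$ for all $x\in L$.*

A *fast sketch of order $r$* is a sparse embedding matrix with $O(r^2)$ rows, or polynomially more, followed by a subsampled randomized Hadamard matrix with $O(r\log r)$ rows. It is an injection for every subspace of dimension at most $r$. A leverage sampling matrix with $O(r\log r)$ rows is an injection for its own $r$-dimensional subspace. Both facts are recorded in Appendix A.

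We use two familiar calculations [12,13]. First, let $S$ be a sampling matrix, and let $X,Y$ have rows $x_i,y_i$, with $p_i>0$ whenever $x_i\ne0$. Then $X^TS^TSY$ is an average of $s$ independent matrices with mean $X^TY$. Bounding the variance by the second moment gives
$$\mathbb E\|X^T(S^TS-I)Y\|^2\le\frac1s\sum_{i:\,x_i\ne0}\frac{\|x_i\|^2\|y_i\|^2}{p_i}.\tag{1}$$

Second, let $Q$ be an orthonormal basis of $\operatorname{range}(C)$, and let $P=QQ^T$. Suppose that $\|Sx\|\ge\|x\|/2$ on this range. Both $C(SC)^\dagger S$ and $Q(SQ)^\dagger S$ send $y$ to the unique $x\in\operatorname{range}(C)$ minimizing $\|S(x-y)\|$. Hence
$$C(SC)^\dagger S-P=Q(SQ)^\dagger S(I-P),\qquad \|(SQ)^\dagger\|_2\le2.\tag{2}$$

## 3. Main Lemmas and Theorems

Each random matrix below is drawn afresh, and we analyze it conditionally on the earlier ones.

The first stage only has to produce a residual of norm $O(\tau)$. Algorithm 1 collects the steps of [1] that do this: the call $\mathit{SparseSVD}(A,k,1)$, the leverage sampling, and the sketched regression that precedes adaptive sampling.

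**Algorithm 1** Initial Columns and Residual

1. Draw fast sketches $R,W$ of order $k$. Let $Q_0$ be an orthonormal basis of $\operatorname{range}(AR^T)$.
2. Set $Z=Q_0\Delta$, where $\Delta$ holds the top $k$ left singular vectors of $Q_0^TAW^T$. If $Q_0$ has fewer than $k$ columns, set $Z=Q_0$.
3. Draw a leverage sampling matrix $S_0$ for $\operatorname{range}(Z)$ with $c_1=O(k\log k)$ rows. Let $C_1$ hold the columns of $A$ with the sampled indices.
4. Draw a fast sketch $R'$ of order $c_1$. Return $C_1$ and, in implicit form, $B=A-C_1(R'C_1)^\dagger R'A$.

**Lemma 1.** *With probability at least $1-8\gamma$, Algorithm 1 gives $\|B\|\lesssim\tau$.*

**Proof.** Let $X$ be fixed, and let $S$ be an injection for its row space. With probability at least $1-2\gamma$, the lower bound of Definition 2 holds and, by Markov's inequality, $\|(A-X)S^T\|\lesssim\|A-X\|$. On this event every projector $N$, even one depending on $S$, satisfies
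$$\|NA\|\le\|A-X\|+2\|NXS^T\|\lesssim\|A-X\|+\|NAS^T\|.\tag{3}$$
We apply this three times.

(i) Take $S=R$, $X=A_k$ and $N=I-P_0$, where $P_0=Q_0Q_0^T$. Since $NAR^T=0$, we get $\|A-P_0A\|\lesssim\tau$. Hence $\|A-P_0A_k\|\lesssim\tau$.

(ii) Take $S=W$, $X=P_0A_k$ and $N=I-ZZ^T$. By Pythagoras and the Eckart–Young theorem, $ZZ^TAW^T$ is nearest to $AW^T$ among matrices of rank at most $k$ with columns in $\operatorname{range}(Q_0)$. Thus $\|NAW^T\|\le\|(A-X)W^T\|\lesssim\tau$, and (3) gives $\|A-ZZ^TA\|\lesssim\tau$.

(iii) Take $S=S_0$, $X=AZZ^T$ and $N=I-C_1C_1^\dagger$. By (ii) and symmetry, $\|A-X\|\lesssim\tau$. Since $NAS_0^T=0$, we get $\|NA\|\lesssim\tau$.

With this last $N$, equation (2) and Markov's inequality give $\|B\|\le\|NA\|+2\|R'NA\|\lesssim\tau$, outside a further event of probability at most $2\gamma$. □

The second stage samples columns according to this residual.

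**Algorithm 2** Adaptive Sampling

1. Draw $G\in\mathbb R^{g\times n}$ with independent $\mathcal N(0,1/g)$ entries, where $g\ge3$.
2. Set $p_j=\|Gb_j\|^2/\|GB\|^2$, where $b_j$ is column $j$ of $B$.
3. Return a matrix $C_2$ of $c_2$ columns of $A$, drawn independently from $p$.

**Lemma 2.** *Fix $B=A-C_1Y$, with $Y$ arbitrary. With probability at least $1-3\gamma$, every projector $P$ whose range contains the columns of $C_1$ and $C_2$ satisfies*
$$\|(I-P)A_k\|^2\lesssim\frac{k}{c_2}\|B\|^2.$$

**Proof.** Let $S$ be the sampling matrix of step 3, and let $N=I-P$. Then $NB=NA$ and $NBS^T=NAS^T=0$. Therefore
$$\|NA_k\|=\|NBV\|=\|NB(I-S^TS)V\|\le\|B(I-S^TS)V\|.$$
Let $v_j$ be the rows of $V$. Given $G$, inequality (1) almost surely bounds the mean square of the right side by
$$\frac1{c_2}\cdot\|GB\|^2\cdot\sum_{j:\,b_j\ne0}\|v_j\|^2\frac{\|b_j\|^2}{\|Gb_j\|^2}.$$
The middle factor has mean $\|B\|^2$. Each ratio in the sum is distributed as $g/\chi_g^2$, whose mean is $g/(g-2)\le3$. So the sum has mean at most $3k$. Apply Markov's inequality to these two factors, and then to the sampling. □

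The next lemma is the key step. It turns this one-sided estimate into a two-sided one without further sampling.

**Lemma 3.** *Every symmetric $A$ and every projector $P$ satisfy*
$$\|A-PAP\|^2\le\tau^2+4\|(I-P)A_k\|^2.$$

**Proof.** Put $N=I-P$, $H=A-A_k$ and
$$D=A_k-PA_kP=NA_k+PA_kN=NA_k+A_kN-NA_kN.$$
The terms $NA_k$ and $PA_kN$ are orthogonal, so $\|D\|^2\le2\|NA_k\|^2$. We have $HA_k=A_kH=0$, and $\|H\|_2\le|\lambda_i|$ for $i\le k$. Hence
$$\langle H,D\rangle=-\sum_{i\le k}\lambda_i(Nu_i)^TH(Nu_i)\le\sum_{i\le k}\lambda_i^2\|Nu_i\|^2=\|NA_k\|^2.$$
Since $PAP$ is nearest to $A$ among matrices of the form $PXP$,
$$\|A-PAP\|^2\le\|A-PA_kP\|^2=\|H+D\|^2\le\tau^2+4\|NA_k\|^2.\qquad\square$$

It remains to compare $PAP$ with its sketched version. Bounds of this kind appear in [5]. The one we need follows directly from (1) and (2).

**Lemma 4.** *Fix $C\in\mathbb R^{n\times c}$ and let $P=CC^\dagger$. Let $S_1,S_2$ be independent leverage sampling matrices for $\operatorname{range}(C)$ with $s$ rows, where $s$ is at least a sufficiently large multiple of $c\log c$. Define*
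$$\widehat U=(S_1C)^\dagger S_1AS_2^T(C^TS_2^T)^\dagger.\tag{4}$$
*With probability at least $1-4\gamma$,*
$$\|C\widehat UC^T-PAP\|^2\lesssim\frac cs\|(I-P)A\|^2.$$

**Proof.** Put $N=I-P$, $\theta=\sqrt{c/s}\le1$ and $D_i=C(S_iC)^\dagger S_i-P$. On the injection event, $(S_iQ)^\dagger=(Q^TS_i^TS_iQ)^{-1}Q^TS_i^T$, and the inverse has spectral norm at most $4$. Also $Q^TN=0$. So for fixed $Y$, equations (2) and (1) and Markov's inequality give, with probability at least $1-2\gamma$,
$$\|D_iY\|\le4\|Q^T(S_i^TS_i-I)NY\|\lesssim\theta\|NY\|.$$
Taking $i=2$ and $Y=A$ gives $\|AD_2^T\|\lesssim\theta\|NA\|$. Now condition on $S_2$, and take $i=1$ and $Y=A(P+D_2)^T$, for which $\|NY\|\lesssim\|NA\|$. Then both terms of
$$C\widehat UC^T-PAP=D_1Y+PAD_2^T$$
have norm $\lesssim\theta\|NA\|$. □

## 4. Practical Modified Nyström Method

### 4.1. Description of the Algorithm

**Algorithm 3** Practical Nyström with Corrected Clipping

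**Input:** a symmetric matrix $A$, a target rank $k$, and $0<\epsilon\le1$.

1. Obtain $C_1$ and $B$ from Algorithm 1.
2. Obtain $C_2$ from Algorithm 2, with $c_2=O(k/\epsilon)$.
3. Let $C_3$ hold any further $O(k/\epsilon)$ columns of $A$, possibly none. Set $C=[C_1,C_2,C_3]$, which has $c=O(k/\epsilon+k\log k)$ columns.
4. Compute $\widehat U$ by (4), with $s=O(c/\epsilon+c\log c)$. Set $\widetilde U=(\widehat U+\widehat U^T)/2$.
5. For general symmetric input, set $U=\widetilde U$. For SPSD input, set $U=T^\dagger(T\widetilde UT)_+T^\dagger$, where $T=(C^TC)^{1/2}$.

**Output:** $C$ and $U$.

Steps 1–4 are those of [1] when $g=9\log n$ and $C_3$ is a second adaptive sample. The leverage scores in step 4 may be computed exactly or estimated as in [14]. We allow the estimator to fail with probability $\gamma$.

Only step 5 differs from [1], which always returns $\widetilde U_+$. The two versions give the same approximation whenever $\widetilde U$ is already SPSD.

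### 4.2. Analysis of Running Time

Step 5 takes $O(nc^2)$ operations for the product $C^TC$ and $O(c^3)$ other operations. Both terms already occur in the count of [1, Section 4.2], so the correction leaves the asymptotic cost unchanged.

Now take $g=3$, omit $C_3$, and compute the leverage scores exactly. Then $A$ is used only to form $AR^T$, $AW^T$, $R'A$ and $GA$, and to read sampled entries. The total cost is $O(\operatorname{nnz}(A))+n\operatorname{poly}(k/\epsilon)$, where $\operatorname{nnz}$ counts nonzero entries. The leading term in [1] is $\operatorname{nnz}(A)\log n$. For general CUR decompositions, Song, Woodruff and Zhong [15] removed this logarithm with a different algorithm.

### 4.3. Error Bound

**Theorem 1.** *For every symmetric $A$, target rank $k$ and $0<\epsilon\le1$, the output of Algorithm 3 satisfies*
$$\|A-CUC^T\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$$
*with probability at least $1-\delta$. In particular, $\|A-CUC^T\|_F\le(1+\epsilon)\|A-A_k\|_F$. For SPSD input, $U$ is SPSD.*

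The proof is in Appendix B.

## 5. Study of the Published Clipping Step

This section shows that step 5 had to be changed. For general symmetric input this is immediate: if $A=-e_1e_1^T$, then $\tau=0$, but every SPSD approximation has error at least $1$.

The step also fails for SPSD input. The map $\widetilde U\mapsto\widetilde U_+$ is a nearest-point map for the norm $\|X\|$, whereas the error is measured by $\|CXC^T\|$. Our example belongs to the family used for lower bounds in [2]. Up to scaling, it is the RBF kernel matrix of the vertices of a regular simplex. We write $\mathbf 1$ for an all-ones vector.

**Proposition 1.** *Fix $k,c,s$ and $0<\epsilon\le1/2$. Let $A=\mathbf 1\mathbf 1^T+hI_n$ with $h=n^{1/4}$. However the $c$ columns are chosen, the matrix $\widetilde U$ of step 4 satisfies*
$$\liminf_{n\to\infty}\ \mathbb P\big(\|A-C\widetilde U_+C^T\|>(1+\epsilon)\tau\big)\ge1-2(c+1)e^{-s/(4c)}-O\big(\sqrt{c/s}\big).$$
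*For the sizes in Algorithm 3, the right side is $1-O(\sqrt\epsilon)$.*

**Proof.** Here $\tau\le h\sqrt n=o(n)$. Condition on $C$ and on the distribution $p$ of step 4. After relabeling, $C=C_0E$, where $C_0$ holds the first $d$ columns of $A$ and the zero-one matrix $E$ repeats column $j$ exactly $m_j\ge1$ times. It suffices to treat subsequences along which $d$ and $E$ are constant and $p_j\to\bar p_j$ for $j\le d$.

*One distinct column.* If $d=1$, the approximation is $\alpha(\mathbf 1+he_1)(\mathbf 1+he_1)^T$ for some scalar $\alpha$. An error of $O(h\sqrt n)$ forces $\alpha\to1$. The diagonal, first row and first column then give an error of at least $(\sqrt3-o(1))h\sqrt n$, so the bound fails. Assume from now on that $d\ge2$.

*The sampled rows.* The range of $C_0$ is the orthogonal sum of the zero-sum vectors supported on $\{1,\dots,d\}$ and the line through $\mathbf 1+(h/d)\sum_{j\le d}e_j$. Its leverage scores $\|q_i\|^2$ are therefore $1-1/d+o(1)$ for $i\le d$, and $(1+o(1))/n$ for $i>d$. Put $p_0=\sum_{i>d}p_i$. For large $n$, each of $p_0,\dots,p_d$ lies in $[1/(4d),2/d]$, and $p_i=O(1/n)$ for $i>d$.

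Let $\nu_j$ count the draws of row $j\le d$ in $S_1$, and let $\nu_0$ count its other draws. Outside an event of probability at most $2(c+1)e^{-s/(4c)}+o(1)$, these counts and their analogues for $S_2$ are all positive, and the two sketches share no row $i>d$. Assume this, and fix the counts, for which there are finitely many possibilities.

*The limit of $\widehat U$.* Put $F_i=(S_iC_0)^\dagger S_i$, $a=F_1\mathbf 1$ and $a'=F_2\mathbf 1$. Since $F_1C_0=I$, the first $d$ columns of $F_1$ form $(I-a\mathbf 1^T)/h$, and likewise for $F_2$. No later column is nonzero in both. Hence
$$F_1AF_2^T=aa'^T+h^{-1}(I-a\mathbf 1^T)(I-a'\mathbf 1^T)^T.$$
The vector $a$ minimizes
$$\|S_1(C_0a-\mathbf 1)\|^2=w_0(\mathbf 1^Ta-1)^2+\sum_{j=1}^d\frac{\nu_j}{sp_j}(\mathbf 1^Ta-1+ha_j)^2,$$
where $w_0=\Omega(n)$. Divide by $h^2$ and compare with any fixed vector of sum $1$. Since $w_0/h^2\to\infty$, the vector $a$ stays bounded, and each limit point minimizes $\sum_j\nu_ja_j^2/\bar p_j$ subject to $\mathbf 1^Ta=1$. Thus $a_j\to z_j/\sum_lz_l$, where $z_j=\bar p_j/\nu_j$. The same reasoning applies to $a'$.

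Because $(S_iC)^\dagger=E^\dagger(S_iC_0)^\dagger$, we obtain $\widehat U\to bb'^T$, where $b=E^\dagger\lim a$ and $b'=E^\dagger\lim a'$. These vectors satisfy
$$\mathbf 1^Tb=\mathbf 1^Tb'=1,\qquad \|b\|^2=\frac{\sum_jz_j^2/m_j}{(\sum_jz_j)^2}.\tag{5}$$

*The effect of clipping.* With $x=b/\|b\|$ and $y=b'/\|b'\|$,
$$\widetilde U\to\tfrac14\|b\|\|b'\|\big[(x+y)(x+y)^T-(x-y)(x-y)^T\big].$$
Since $x+y\perp x-y$, clipping deletes the second term. By continuity,
$$\mathbf 1^T\widetilde U_+\mathbf 1\to\frac{(\|b\|+\|b'\|)^2}{4\|b\|\|b'\|}.$$
Every entry $(i,j)$ of $C\widetilde U_+C^T$ with $i,j>d$ equals $\mathbf 1^T\widetilde U_+\mathbf 1$, while the off-diagonal entries of $A$ equal $1$. The error is therefore $\Omega(n)$ unless $\|b\|=\|b'\|$.

*Equality is unlikely.* Condition only on $S_2$ and on positive values of $\nu_2,\dots,\nu_d$. By (5), the equation $\|b\|=\|b'\|$ is a nontrivial equation of degree at most two in $z_1$. It thus allows at most two values of $\nu_1$. The count $\nu_1$ is binomial with $t=s-\nu_2-\dots-\nu_d$ trials and success probability in $[1/9,8/9]$. Each value therefore has probability $O((t+1)^{-1/2})$.

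Finally, $t$ is binomial with parameters $s$ and $p_0+p_1\ge1/(2c)$, so $\mathbb E(t+1)^{-1}\le2c/s$. By Jensen's inequality, equality has probability $O(\sqrt{c/s})$. □

## 6. Conclusions

For a symmetric matrix, a subspace that nearly contains the columns of $A_k$ already gives a two-sided relative-error approximation. One round of adaptive sampling produces such a subspace, even when the column norms are estimated from three Gaussian vectors. Together with elementary sketching estimates, this proves the guarantee stated in [1], once its clipping step is corrected.

## Appendix A. Key Theorems Used in the Proofs

**Theorem A1** (Matrix Chernoff bound [16]). *Let $X_1,\dots,X_s$ be independent random $r\times r$ SPSD matrices with $\|X_t\|_2\le L$ and $\sum_t\mathbb EX_t=I$. Then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_tX_t\Big)\le\tfrac14\Big)\le r\,e^{-9/(32L)}.$$

For a leverage sampling matrix, $Q^TS^TSQ$ is such a sum with $L=2r/s$. Moreover, $\mathbb E\,S^TS$ is diagonal with entries in $\{0,1\}$. Hence $S$ is an injection for $\operatorname{range}(Q)$ once $s\ge8r\ln(r/\gamma)$.

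**Theorem A2** ([17] for (a), [18] for (b)). *There is a constant $K$, depending only on $\gamma$, with the following property. Let $S$ be either*

*(a) a sparse embedding (CountSketch) matrix with at least $Kr^2$ rows, or*

*(b) a subsampled randomized Hadamard matrix with $m$ columns and at least $K(r+\log m)\log 2r$ rows.*

*Then $\mathbb E\,S^TS=I$. For each fixed subspace of dimension at most $r$, with probability at least $1-\gamma/2$, we have $\|Sx\|^2\ge\|x\|^2/2$ throughout that subspace.*

Applying (a) and then (b), with $m$ polynomial in $r$, shows that a fast sketch of order $r$ is an injection.

## Appendix B. Proof of Theorem 1

**Proof.** Lemmas 1, 2 and 4 and the leverage estimator all succeed with probability at least $1-(8+3+4+1)\gamma=1-\delta$. Let $P=CC^\dagger$, and note that $\|(I-P)A\|=\|(I-P)B\|\le\|B\|$. Pythagoras and the four lemmas give
$$\begin{aligned}\|A-C\widehat UC^T\|^2&=\|A-PAP\|^2+\|PAP-C\widehat UC^T\|^2\\&\le\tau^2+K\Big(\frac k{c_2}+\frac cs\Big)\|B\|^2\\&\le\Big[1+K'\Big(\frac k{c_2}+\frac cs\Big)\Big]\tau^2,\end{aligned}$$
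where $K,K'$ depend only on $\delta$. This is at most $(1+\epsilon)\tau^2$ once $c_2\ge2K'k/\epsilon$ and $s\ge2K'c/\epsilon$.

The matrix $A-C\widetilde UC^T$ is the symmetric part of $A-C\widehat UC^T$, so its norm is no larger. This proves the theorem for general symmetric input.

For SPSD input, $U$ is SPSD by construction. Take a compact SVD $C=Q\Sigma Y^T$, and put $M=\Sigma Y^T\widetilde UY\Sigma$. Then $T\widetilde UT=YMY^T$ and $CT^\dagger=QY^T$, so
$$CUC^T=QM_+Q^T=(C\widetilde UC^T)_+.$$
This is the nearest point to $C\widetilde UC^T$ in the SPSD cone. The cone is closed and convex and contains $A$, so the distance to $A$ does not increase. □

## References

1. Zhang, W.; Sun, Z.; Liu, J.; Chen, S. A more efficient and practical modified Nyström method. *Mathematics* **2023**, *11*, 2433.
2. Wang, S.; Zhang, Z. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *J. Mach. Learn. Res.* **2013**, *14*, 2729–2769.
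3. Wang, S.; Luo, L.; Zhang, Z. SPSD matrix approximation vis column selection: Theories, algorithms, and extensions. *J. Mach. Learn. Res.* **2016**, *17*; arXiv:1406.5675.
4. Boutsidis, C.; Woodruff, D.P. Optimal CUR matrix decompositions. *SIAM J. Comput.* **2017**, *46*, 543–589.
5. Ye, H.; Wang, S.; Zhang, Z.; Zhang, T. Fast generalized matrix regression with applications in machine learning. *arXiv* **2019**, arXiv:1912.12008.
6. Clarkson, K.L.; Woodruff, D.P. Low-rank PSD approximation in input-sparsity time. In Proceedings of SODA, 2017.
7. Bakshi, A.; Chepurko, N.; Woodruff, D.P. Robust and sample optimal algorithms for PSD low-rank approximation. *arXiv* **2019**, arXiv:1912.04177.
8. Deshpande, A.; Rademacher, L.; Vempala, S.; Wang, G. Matrix approximation and projective clustering via volume sampling. *Theory Comput.* **2006**, *2*, 225–247.
9. Camaño, C.; Epperly, E.N.; Meyer, R.A.; Tropp, J.A. Faster linear algebra algorithms with structured random matrices. *arXiv* **2025**, arXiv:2508.21189.
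10. Divan, R.; Gilles, M.A. Convergence rates of randomly pivoted methods for low-rank approximation. *arXiv* **2026**, arXiv:2609.06287.
11. Tropp, J.A.; Yurtsever, A.; Udell, M.; Cevher, V. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* **2017**, *38*, 1454–1485.
12. Drineas, P.; Kannan, R.; Mahoney, M.W. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM J. Comput.* **2006**, *36*, 132–157.
13. Drineas, P.; Mahoney, M.W.; Muthukrishnan, S. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.* **2008**, *30*, 844–881.
14. Drineas, P.; Magdon-Ismail, M.; Mahoney, M.W.; Woodruff, D.P. Fast approximation of matrix coherence and statistical leverage. *J. Mach. Learn. Res.* **2012**, *13*, 3475–3506.
15. Song, Z.; Woodruff, D.P.; Zhong, P. Relative error tensor low rank approximation. *arXiv* **2017**, arXiv:1704.08246.
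16. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
17. Nelson, J.; Nguyễn, H.L. OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. In Proceedings of FOCS, 2013.
18. Boutsidis, C.; Gittens, A. Improved matrix algorithms via the subsampled randomized Hadamard transform. *SIAM J. Matrix Anal. Appl.* **2013**, *34*, 1301–1340.
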